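\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,dsfont,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\thd}{\theta_{\mathrm d}}
\newcommand{\qd}{q_{\mathrm d}}
\newcommand{\Dd}{D_{\mathrm d}}
\newcommand{\Fd}{F^{\mathrm d}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{Stability and Regret Limits for Channel Selection in Remote State Estimation under Sporadic Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study remote state estimation of an unstable Gauss-Markov process with a choice of $M$ lossy channels. In at most $S$ of $T$ slots, fixed in advance, interference degrades one channel to a level below both the critical reception probability and the second best channel. For bandits with bounded rewards this adds $O(S)$ to the regret, and $S$ need not be known. Estimation behaves differently. Every horizon-free policy with sublinear regret on undisturbed channels is destabilized by arbitrarily sparse interference. For $S\geq\log^2T$, every policy has worst-case regret at least $S^{1-\alpha}T^{\alpha}$, up to a logarithmic factor, with an explicit $\alpha\in(0,1)$. If uniformly random selection remains stabilizing, this rate is attained given only $S$, $T$ and the degraded level. Under the same condition, and with the best reception probability known, we find all optimal tradeoffs between regret exponents when $S$ is unknown. They are governed by the detection boundary for sparse mixtures. Not knowing $S$ costs a power of $T$, unless interference blocks a channel completely.
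\end{abstract}

\section{Introduction}
Bandit algorithms are increasingly proposed for managing the wireless links of estimation and control systems \cite{LQL,Farjam,Fatale}. Their guarantees are usually derived for channels whose statistics never change. It is therefore important to know how much of a guarantee survives when this assumption fails only rarely.

In this paper we take up this question for the problem of Leong, Quevedo and Liu \cite{LQL}. A sensor sends estimates of an unstable process over one of $M$ channels with constant, unknown reception probabilities. The two goals are a bounded expected error covariance and low estimation regret, and \cite{LQL} reports stability with logarithmic regret for Thompson sampling and two variants. The motivating example there is an aerial relay in a contested environment, where one should also expect interference. We add a weak interferer to the model. It observes nothing, and in at most $S$ slots chosen in advance it lowers the reception probability of one channel to a subcritical level $\thd$.

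With bounded rewards, such disturbances are cheap. Corrupted bandits were introduced in \cite{Lykouris}, and regret $O(S)$ plus polylogarithmic terms is achievable without knowing $S$ \cite{Gupta}. For $S$ arbitrary changes of distribution, the optimal rate $\sqrt{ST}$ is likewise achievable without knowing $S$, up to logarithmic factors \cite{Auer,WeiLuo}. Tradeoffs between stationary regret and regret after a change appear in \cite{Garivier,Zhang26}. They arise when an unplayed arm improves, which cannot happen here. Polynomial costs of adaptation are known for unknown smoothness \cite{Hadiji} and against adaptive adversaries \cite{Marinov}.

Closer to estimation, age-of-information regret is studied for stationary channels in \cite{Fatale} and for non-stationary channels in \cite{Wang26}. The advantage of jamming consecutive slots is known from \cite{ZhangDoS}, and exponential penalties for detection delay are treated in \cite{Poor}. We are not aware of earlier regret lower bounds for an unstable process over disturbed channels.

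Our bounds come from one decision: how many consecutive losses to accept before leaving the best channel. Low regret on undisturbed channels forces a policy to accept on the order of $\log T$ losses. A burst of interference of that length then costs a power of $T$ in expectation. This cost is due to the rare bursts in which every packet is lost, so many bursts can pass unnoticed. How many is a question of sparse mixture detection. We borrow the detection boundary and the counting tests of Ingster \cite{Ingster} and Donoho and Jin \cite{DonohoJin}, and the Hellinger calculation of Cai and Wu \cite{CaiWu}.

\emph{Summary of contributions}: Under condition \eqref{eq:standing} below, we prove the following.
\begin{itemize}
\item Every horizon-free policy with sublinear regret on undisturbed channels has unbounded expected error covariance under some interference pattern, which can be taken arbitrarily sparse (Theorem~\ref{thm:stability}).
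\item For $S\geq\log^2T$, the worst-case regret is at least $S^{1-\alpha}T^\alpha$, up to logarithmic factors. If uniformly random selection is stabilizing, a policy that knows only $S$, $T$ and $\thd$ attains this rate (Theorem~\ref{thm:minimax}).
\item For unknown $S$, we bound the regret under interference from below in terms of the undisturbed regret (Theorem~\ref{thm:lower}). If uniformly random selection is stabilizing and the best reception probability is known, one policy matches the exponents for all $S$ at once (Theorem~\ref{thm:upper}). This gives the exact exponent of the cost of not knowing $S$, which is positive if and only if $\thd>0$ (Theorem~\ref{thm:price}).
\end{itemize}
All lower bounds hold even if the plant and the undisturbed channel statistics are known.

Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the algorithms. Stability is treated in Section~\ref{sec:stability} and regret in Section~\ref{sec:regret}. Section~\ref{sec:num} evaluates the exponents, and Section~\ref{sec:conc} concludes.

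\emph{Notation}: We write $\rho(A)$ for the spectral radius, $\ind(\cdot)$ for an indicator, and $[x]^+=\max\{x,0\}$. Logarithms are natural, $0^0=1$, and $D(z\|\theta)$ is the relative entropy between Bernoulli laws, with $D(0\|0)=0$. Positive constants $c$ and $\kappa$ may change from line to line. They depend only on the plant and the channel parameters, never on the policy, the interference pattern, $S$ or $T$. The symbol $\tO$ hides such constants and powers of $\log T$.

\section{System Model}
\label{sec:model}
The plant and sensor are those of \cite{LQL}:
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with independent white Gaussian noises of covariances $Q\geq0$ and $R>0$. Here $(A,C)$ is observable, $(A,Q^{1/2})$ is controllable, and $\lambda\triangleq\rho(A)^2>1$. The sensor's Kalman filter is in steady state, with error covariance $\overline P$.

In slot $k$ the local estimate is sent on channel $m_k\in\{1,\dots,M\}$, where $M\geq2$. We set $\gamma_k=1$ if it arrives and $\gamma_k=0$ otherwise. Let $\tau_0=0$ and $\tau_k=(1-\gamma_k)(\tau_{k-1}+1)$. The remote error covariance is
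$$P_k=h^{\tau_k}(\overline P),\qquad h(X)\triangleq AXA^\top+Q.$$
The critical reception probability for a single channel is $\theta_c\triangleq1-1/\lambda$.

The channels have nominal reception probabilities $\theta_1,\dots,\theta_M$. The largest is $\theta^*=\theta_{m^*}$ and the second largest is $\theta^\circ$. An \emph{interference pattern} is a deterministic choice, for each slot, of at most one channel to be \emph{hit}. Channel $m$ has reception probability $\theta_m(k)=\min\{\theta_m,\thd\}$ if it is hit in slot $k$, and $\theta_m(k)=\theta_m$ otherwise. A \emph{burst} is a run of consecutive hits on $m^*$. Throughout, we assume
\begin{equation}
\label{eq:standing}
0\leq\thd<\theta_c<\theta^*<1,\qquad \thd<\theta^\circ<\theta^*.
\end{equation}
Thus the best channel is unique and stabilizing, but while it is hit it is neither stabilizing nor best.

Formally, $\gamma_k=X_{m_k,k}$, where the $X_{m,k}$ are independent Bernoulli variables with means $\theta_m(k)$. A \emph{policy} computes $m_k$ from $\gamma_1,\dots,\gamma_{k-1}$ and an independent random seed. It is never told the pattern. It may depend on the horizon $T$, and is \emph{horizon-free} if it does not.

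Let $P_k^*$ be the covariance under the benchmark schedule, which maximizes $\theta_m(k)$ in every slot. The estimation regret is
$$\textnormal{regret}^E(T)\triangleq\sum_{k=1}^T\tr\big(\E[P_k]-\E[P_k^*]\big).$$
We write $\Reg(T,S)$ for its maximum over patterns with at most $S$ hits. Then $\Reg(T,0)$ is the regret defined in \cite{LQL}.

For the upper bounds only, we also assume
\begin{equation}
\label{eq:uniform}
\bar\theta\triangleq\frac1M\Big(\thd+\sum_{m\neq m^*}\theta_m\Big)>\theta_c.
\end{equation}
A uniformly random channel then has loss probability at most $\bar q\triangleq1-\bar\theta<1/\lambda$, whichever channel is hit.

With $q_*\triangleq1-\theta^*$ and $\qd\triangleq1-\thd$, our results are expressed through
\begin{equation}
a\triangleq\log(\lambda\qd),\quad b\triangleq-\log(\lambda q_*),\quad\alpha\triangleq\frac{a}{a+b}.
\end{equation}
Both $a$ and $b$ are positive, and $a+b=\log(\qd/q_*)$.

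\subsection{Preliminaries}
Let $\delta_j\triangleq\tr h^j(\overline P)-\tr h^{j-1}(\overline P)$ and $\omega(i)\triangleq(1+i)^\nu\lambda^i$, where $\nu$ is twice the state dimension. Note that $\omega(i+u)\leq\omega(i)\omega(u)$ and $\sum_{i\leq j}\omega(i)\leq\kappa\,\omega(j)$.

\begin{lemma}
\label{lem:growth}
For all $j\geq1$, we have $c\lambda^j\leq\delta_j\leq\kappa\,\omega(j)$.
\end{lemma}
\begin{proof}
The matrix $N=h(\overline P)-\overline P$ is the prediction covariance minus the filtering covariance, so $N\geq0$. Also $\delta_j=\tr(A^{j-1}N(A^{j-1})^\top)$, and the Jordan form gives the upper bound. Let $v^{\mathsf H}$ be a unit left eigenvector of $A$ for an eigenvalue of modulus $\rho(A)$. Then
$$\delta_j\geq\lambda^{j-1}v^{\mathsf H}Nv=\lambda^{j-1}\big((\lambda-1)v^{\mathsf H}\overline Pv+v^{\mathsf H}Qv\big),$$
and $v^{\mathsf H}Qv>0$ by controllability.
\end{proof}

The next result weights each mistake by the length of the current run of losses. Define $\Delta_k\triangleq\max_m\theta_m(k)-\theta_{m_k}(k)\geq0$.

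\begin{lemma}
\label{lem:regret}
For every policy and pattern,
$$\textnormal{regret}^E(T)\geq c\sum_{k=1}^T\E[\Delta_k\lambda^{\tau_{k-1}}].$$
If \eqref{eq:uniform} holds, then also
$$\textnormal{regret}^E(T)\leq\kappa\sum_{k=1}^T\E[\Delta_k\,\omega(\tau_{k-1})].$$
\end{lemma}
\begin{proof}
We use the standard telescoping argument. Let $V_k(i)$ be the expectation of $\sum_{t=k}^T\tr P_t$ when $\tau_k=i$ and the benchmark is followed after slot $k$. Switching from the policy to the benchmark after slot $k$, rather than after slot $k-1$, raises the expected total cost by
$$\E\big[\Delta_k\big(V_k(\tau_{k-1}+1)-V_k(0)\big)\big].$$
The regret is the sum of these terms over $k\leq T$. If $\pi_{k,u}$ is the probability that the benchmark loses packets $k+1,\dots,k+u$, then
$$V_k(i+1)-V_k(0)=\sum_{u=0}^{T-k}\pi_{k,u}(\delta_{u+1}+\dots+\delta_{u+i+1}).$$
The term $u=0$ is at least $c\lambda^i$. Under \eqref{eq:uniform} we have $\pi_{k,u}\leq\bar q^{\,u}$, so the sum is at most $\kappa\,\omega(i)\sum_u\bar q^{\,u}\omega(u)$. This series converges.
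\end{proof}

\begin{remark}
The recursion for $\E[P_k]$ in \cite[eq.~(6)]{LQL} is valid when the selected channel is independent of the current covariance. Adaptive policies need not have this property, and Lemma~\ref{lem:regret} retains the dependence. We neither use nor confirm the theorems of \cite{LQL}.
\end{remark}

\section{Algorithms for Channel Selection}
\label{sec:alg}
In this section we present the two algorithms that will match the lower bounds. Both operate in \emph{cycles}. A cycle starts at each time $t$ with $\tau_t=0$, and consists of the slots from $t+1$ up to and including the next reception. In a cycle with \emph{leader} $\hat m$ and \emph{patience} $L_t$, the first $L_t$ slots use $\hat m$. Any later slots use independent, uniformly random channels. This reverses the age-aware rules of \cite{Fatale}, which exploit when the age is high.

To \emph{explore} for $K$ slots means to use uniformly random channels in these slots, and then to compute
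$$\hat\theta_m=\frac MK\sum_k\gamma_k\ind(m_k=m)$$
from them. If $K\geq\log^4T$, Hoeffding's inequality gives
\begin{equation}
\label{eq:hoeffding}
\Pb\Big(\max_m\Big|\hat\theta_m-\frac1K\sum_k\theta_m(k)\Big|>\frac1{\log T}\Big)\leq\kappa e^{-c\log^2T}.
\end{equation}

\subsection{Fixed Patience}
Algorithm~\ref{alg:fixed} is given the budget $S$, but neither the plant nor the nominal statistics. It leaves the leader once a run of losses is better explained by interference than by chance.

\begin{algorithm}[t]
\caption{Fixed Patience}
\label{alg:fixed}
\begin{algorithmic}[1]
\State \textbf{Input}: $T$, $S\in[1,T]$, $\thd$
\State Explore for $K=\lceil S\log^4T\rceil$ slots
\State Set $\hat m=\arg\max_m\hat\theta_m$ and $\hat q=[1-\hat\theta_{\hat m}]^+$
\State Let $L$ be the largest integer $j\in[0,\log^{3/2}T]$ with $S\qd^j\leq T\hat q^j$
\State Use uniformly random channels until a packet is received
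\State Run all further cycles with leader $\hat m$ and patience $L$
\end{algorithmic}
\end{algorithm}

\subsection{Adaptive Patience}
When $S$ is unknown, the patience has to be lowered as evidence of interference builds up. Long runs of losses can be too rare to provide this evidence in time. Algorithm~\ref{alg:adaptive} therefore counts windows with unusually few receptions.

Let $F(j,i;\theta)$ be the probability of at most $i$ successes in $j$ independent trials with success probability $\theta$. For each $j\geq1$, let $i_j$ minimize
$$\frac{1+\sqrt{T\,F(j,i;\theta^*)}}{F(j,i;\thd)}$$
over the integers $0\leq i\leq\thd j$. Define
\begin{align*}
F_j^*&\triangleq F(j,i_j;\theta^*),&\beta_j&\triangleq1+\sqrt{TF_j^*},\\
\Fd_j&\triangleq F(j,i_j;\thd),&\zeta_j&\triangleq\beta_j\log^4T+Te^{-(a+b)j}\Fd_j.
\end{align*}
The statistic compared with the threshold $\zeta_j$ is
$$Z_j(k)\triangleq\sum_{t=t_0}^{k-j}\gamma_t\big(\ind(\gamma_{t+1}+\dots+\gamma_{t+j}\leq i_j)-F_j^*\big),$$
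where $t_0$ is the time at which the leader comes into use.

\begin{algorithm}[t]
\caption{Adaptive Patience}
\label{alg:adaptive}
\begin{algorithmic}[1]
\State \textbf{Input}: $T$, $\theta^*$, $\thd$, initial patience $L$
\State Explore in batches of $K=\lceil\log^4T\rceil$ slots, until one batch gives $\max_m\hat\theta_m\geq\theta^*-1/\log T$
\State Set $\hat m=\arg\max_m\hat\theta_m$ and $L'=L$
\State Use uniformly random channels until a packet is received, and call this time $t_0$
\For{each $k\geq t_0$ with $\gamma_k=1$}
 \If{$Z_j(k)>\zeta_j$ for some $1\leq j\leq L'$}
  \State Set $L'=j-1$ for the smallest such $j$
 \EndIf
 \State Run the next cycle with leader $\hat m$ and patience $L_k=L'$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Stability of Remote State Estimation under Interference}
\label{sec:stability}
Under \eqref{eq:uniform}, uniformly random selection gives $\Pb(\tau_k\geq j)\leq\bar q^{\,j}$. By Lemma~\ref{lem:growth} it keeps $\E[P_k]$ bounded under every pattern, but its regret is linear. In this section we show that linear regret is necessary for this kind of stability.

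Fix any policy. Let $G_{t,n}$ be the event that it would select $m^*$ in all of the slots $t+1,\dots,t+n$, if told that packets $t+1,\dots,t+n-1$ were lost. This event belongs to the $\sigma$-field $\mathcal H_t$ generated by the seed and the $X_{m,k}$ with $k\leq t$. Define
$$W_{t,n}\triangleq\sum_{i=1}^n\Delta_{t+i}\,\lambda^{i-1}\ind(\tau_{t+i-1}\geq i-1).$$
In $\sum_tW_{t,n}$, the coefficient of $\Delta_k$ is at most $1+\lambda+\dots+\lambda^{\tau_{k-1}}$. Lemma~\ref{lem:regret} therefore gives
\begin{equation}
\label{eq:W}
\textnormal{regret}^E(T)\geq c\sum_{t=0}^{T-n}\E[W_{t,n}].
\end{equation}
We write $\Pb_0$ for probability in the absence of interference.

\begin{lemma}
\label{lem:dilemma}
(i) If slots $t+1,\dots,t+n$ contain no hit, then $\E[W_{t,n}|\mathcal H_t]\geq ce^{-bn}$ on $G_{t,n}^c$.\\
(ii) If these slots form a burst, then on $G_{t,n}$ both $\E[W_{t,n}|\mathcal H_t]$ and $\E[\tr P_{t+n}|\mathcal H_t]$ are at least $ce^{an}$.\\
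(iii) There is a constant $\kappa_1\geq1$ such that, for $1\leq n\leq T$,
$$\sum_{t=0}^{T-n}\Pb_0(G_{t,n}^c)\leq\kappa_1e^{bn}\,\Reg(T,0).$$
\end{lemma}
\begin{proof}
(i) On $G_{t,n}^c$, let $t+i$ be the first slot in which the policy would leave $m^*$ along the all-loss continuation. The index $i\leq n$ is $\mathcal H_t$-measurable. The preceding $i-1$ packets are indeed lost with probability $q_*^{i-1}$, and then $\Delta_{t+i}\geq\theta^*-\theta^\circ$. Finally, $(\lambda q_*)^{i-1}\geq e^{-bn}$.

(ii) With probability $\qd^n$, all $n$ packets are sent on $m^*$ and lost. Then $\Delta_{t+n}=\theta^\circ-\thd$ and $\tau_{t+n}\geq n$. Hence both $W_{t,n}$ and $\tr P_{t+n}$ are at least $c\lambda^n$.

(iii) Combine (i) with \eqref{eq:W}.
\end{proof}

\begin{theorem}
\label{thm:stability}
Suppose condition \eqref{eq:standing} holds.\\
(i) There is $c>0$ such that, for large $T$ and any policy with $\Reg(T,0)\leq cT$, some single burst of at most $b^{-1}\log T$ slots makes both $\max_{k\leq T}\tr\E[P_k]$ and $\textnormal{regret}^E(T)$ at least
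$$c\left(\frac{T}{1+\Reg(T,0)}\right)^{a/b}.$$
(ii) Let a horizon-free policy satisfy $\liminf_T\Reg(T,0)/T=0$, and let $g\geq0$ be any nondecreasing unbounded function. Then there is a pattern, with at most $g(k)$ hits in the first $k$ slots for every $k$, under which $\sup_k\tr\E[P_k]=\infty$.
\end{theorem}
\begin{proof}
(i) Take
$$n=\left\lfloor\frac1b\log\frac{T}{4\kappa_1(1+\Reg(T,0))}\right\rfloor.$$
For small $c$ and large $T$ we have $1\leq n\leq T/2$. The sum in Lemma~\ref{lem:dilemma}(iii) is at most $T/4$ and has at least $T/2$ terms. Thus $\Pb_0(G_{t,n})\geq1/2$ for some $t\leq T-n$. A burst in slots $t+1,\dots,t+n$ does not change this probability. The claim follows from Lemma~\ref{lem:dilemma}(ii) and \eqref{eq:W}.

(ii) By Lemma~\ref{lem:dilemma}(iii), $\liminf_t\Pb_0(G_{t,n}^c)=0$ for every $n$. Suppose bursts of lengths $1,\dots,n-1$ have been placed. The resulting law has density at most $(\qd/q_*)^{n^2}$ with respect to $\Pb_0$. We can therefore find a later time $t$ with $g(t)\geq n^2$ at which $G_{t,n}$ has probability at least $1/2$ under this law. Place the $n$th burst in slots $t+1,\dots,t+n$. There are now at most $n^2$ hits, and $\tr\E[P_{t+n}]\geq ce^{an}$ regardless of later bursts. Continuing for all $n$ gives the pattern.
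\end{proof}

\begin{remark}
Whenever an algorithm has the logarithmic regret sought in \cite{LQL}, one burst of $O(\log T)$ slots raises its regret to $\Omega((T/\log T)^{a/b})$. If $a>b$, this is worse than linear.
\end{remark}

\section{Performance Bounds}
\label{sec:regret}
We now determine how the regret depends on $S$, first when the policy knows $S$ and then when it does not.

\subsection{Known Interference Budget}
The lower bounds use random patterns. Divide the horizon into $B=\lfloor T/n\rfloor$ blocks of $n$ slots, and mark each block independently with probability $\epsilon$. Let $\Pb_\epsilon$ be the law when the marked blocks are bursts and there are no other hits. Put $G_i\triangleq G_{(i-1)n,n}$. Let $E_i$ be the event that the marked blocks before block $i$ contain at most $S/2$ slots.

\begin{lemma}
\label{lem:random}
If $2n\leq S\leq T$ and $\epsilon\leq S/(16T)$, then $\Pb_\epsilon(E_i)\geq7/8$, and every policy satisfies
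\begin{align*}
\Reg(T,S)\geq c\sum_{i=1}^B\big(&\epsilon e^{an}\,\Pb_\epsilon(G_i\cap E_i)\\
&+e^{-bn}\,\Pb_\epsilon(G_i^c\cap E_i)\big).
\end{align*}
\end{lemma}
\begin{proof}
The first claim is Markov's inequality. Now truncate the pattern, by placing a burst in a marked block $i$ only if $E_i$ holds. This leaves at most $S/2+n\leq S$ hits. On $E_i$ the truncation has no effect before block $i$, so the two probabilities in the sum are unchanged. The mark of block $i$ is independent of $G_i$ and $E_i$. Average \eqref{eq:W} over the marks, keep only the terms $t=(i-1)n$, and apply Lemma~\ref{lem:dilemma}(i) and (ii), using $1-\epsilon\geq1/2$.
\end{proof}

For the upper bounds we let the algorithms continue past $T$, with no further hits. Let $\mathcal F_t$ be generated by the $m_k$ and $X_{m,k}$ with $k\leq t$. For a cycle starting at $t$, let $\Gamma_t$ be the conditional expectation, given $\mathcal F_t$, of the sum of $\Delta_k\,\omega(\tau_{k-1})$ over its slots. Cycles that start before the leader is in use have patience zero. Under \eqref{eq:uniform}, Lemma~\ref{lem:regret} gives
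\begin{equation}
\label{eq:cycles}
\textnormal{regret}^E(T)\leq\kappa\,\E\Big[\sum_{t<T:\,\tau_t=0}\Gamma_t\Big].
\end{equation}
Define the deterministic quantities
$$f_{t,j}\triangleq\prod_{i=1}^j\big(1-\theta_{m^*}(t+i)\big),\qquad e_{t,j}\triangleq f_{t,j}-q_*^j.$$
We have $0\leq e_{t,j}\leq\qd^j$, and $e_{t,j}\neq0$ for at most $jS$ values of $t$. Hence
\begin{equation}
\label{eq:crude}
\sum_t\lambda^je_{t,j}\leq jSe^{aj}.
\end{equation}

\begin{lemma}
\label{lem:cycle}
Under \eqref{eq:uniform}, every cycle has $\Gamma_t\leq\kappa\,\omega(L_t)$. If its leader is $m^*$, then
$$\Gamma_t\leq\kappa(1+L_t)^\nu\Big(e^{-bL_t}+\sum_{j=1}^{L_t}\lambda^je_{t,j}\Big).$$
\end{lemma}
\begin{proof}
Given that the first $L_t$ packets are lost, the remaining slots contribute at most $\sum_{u\geq0}\bar q^{\,u}\omega(L_t+u)\leq\kappa\,\omega(L_t)$. The first $L_t$ slots contribute at most $\sum_{i<L_t}\omega(i)$. This proves the first bound.

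Now let the leader be $m^*$. Slot $t+j$ with $j\leq L_t$ belongs to the cycle with probability $f_{t,j-1}$, and then $\Delta_{t+j}\leq\theta^*-\theta_{m^*}(t+j)$. Its contribution is at most
$$(f_{t,j}-q_*f_{t,j-1})\,\omega(j-1)\leq e_{t,j}\,\omega(j-1).$$
The remaining slots are reached with probability $q_*^{L_t}+e_{t,L_t}$. Adding the contributions gives the second bound.
\end{proof}

\begin{theorem}
\label{thm:minimax}
Suppose condition \eqref{eq:standing} holds, and let $T$ be large.\\
(i) For $\log^2T\leq S\leq T$, every policy has
$$\Reg(T,S)\geq c\,S^{1-\alpha}T^\alpha/\log T.$$
(ii) If \eqref{eq:uniform} holds and $1\leq S\leq T$, Algorithm~\ref{alg:fixed} has
$$\Reg(T,S)=\tO(S^{1-\alpha}T^\alpha).$$
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:random} with $\epsilon=S/(16T)$ and $n=1+\lfloor\log(T/S)/(a+b)\rfloor$. Both $\epsilon e^{an}$ and $e^{-bn}$ are at least $c(S/T)^{1-\alpha}$, and $B\geq cT/\log T$.

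(ii) Consider the exceptional event in \eqref{eq:hoeffding}. By Lemma~\ref{lem:cycle}, its contribution to \eqref{eq:cycles} is at most
$$\kappa T\omega(\log^{3/2}T)\,e^{-c\log^2T}=o(1).$$
Outside this event, $|\hat\theta_m-\theta_m|\leq1/\log T+S/K\leq2/\log T$ for all $m$. It follows that $\hat m=m^*$ and $L=\log(T/S)/(a+b)+O(1)$. At most $K+1$ cycles start before the leader is in use. By Lemma~\ref{lem:cycle} and \eqref{eq:crude}, the sum in \eqref{eq:cycles} is
$$\tO\big(K+Te^{-bL}+Se^{aL}\big)=\tO(S^{1-\alpha}T^\alpha).\qedhere$$
\end{proof}

\begin{remark}
A pattern with $S$ hits changes the channel statistics at most $2S$ times. Part (i) thus also applies to piecewise constant channels. For $\alpha>1/2$ it rules out the rate $\sqrt{ST}$ that is achievable with bounded rewards.
\end{remark}

\subsection{Unknown Interference Budget}
Write $\Dd(z)\triangleq D(z\|\thd)$ and $D_*(z)\triangleq D(z\|\theta^*)$. For $\ell\geq0$, define
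\begin{equation}
\label{eq:sigma}
\sigma(\ell)\triangleq\min_{0\leq z\leq\thd}\Big\{\ell\Dd(z)+\tfrac12\big[1-\ell D_*(z)\big]^+\Big\}.
\end{equation}
This is the Bernoulli form of the sparse detection boundary \cite{Ingster,DonohoJin,CaiWu}: roughly $T^{\sigma(\ell)}$ bursts of length $\ell\log T$ can be hidden in $T$ slots. For $0\leq r<1$ and $0\leq s\leq1$, define
\begin{align*}
\Phi_r(s)\triangleq\max\Big\{&\alpha+(1-\alpha)s,\\
&\max_{0\leq\ell\leq(1-r)/b}\big(a\ell+\min\{s,\sigma(\ell)\}\big)\Big\}.
\end{align*}

\begin{lemma}
\label{lem:sigma}
The function $\sigma$ is continuous, takes values in $[0,1/2]$, and $\sigma(\ell)+(a+b)\ell/2$ is nondecreasing. If $\thd>0$, then the minimum in \eqref{eq:sigma} equals the minimum over $z\in[0,1]$, and $\sigma(\ell)>0$ for $\ell\leq1/(a+b)$.
\end{lemma}
\begin{proof}
Continuity follows from compactness, and $z=\thd$ gives $\sigma\leq1/2$. If $\thd=0$, then $\sigma(\ell)=\frac12[1-(a+b)\ell]^+$ and we are done.

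Let $\thd>0$. The function $\Dd-D_*$ is affine and strictly increasing, with value $-(a+b)$ at $z=0$. The objective in \eqref{eq:sigma} equals
$$\max\Big\{\ell\Dd(z),\ \tfrac12+\tfrac\ell2\big(2\Dd(z)-D_*(z)\big)\Big\}.$$
Both entries have slope at least $-(a+b)/2$ in $\ell$, and both are nondecreasing in $z$ on $[\thd,1]$. Finally, the objective vanishes only if $z=\thd$ and $\ell D_*(\thd)\geq1$. This requires $\ell>1/(a+b)$, because $D_*(\thd)=D_*(\thd)-\Dd(\thd)<a+b$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Suppose condition \eqref{eq:standing} holds, and let $0\leq r<1$. If a family of policies has $\Reg(T,0)\leq T^{r+o(1)}$ along a sequence of horizons $T\to\infty$, then along that sequence, for each $s\in(0,1]$,
$$\Reg(T,T^s)\geq T^{\Phi_r(s)-o(1)}.$$
\end{theorem}
\begin{proof}
The first term of $\Phi_r$ is covered by Theorem~\ref{thm:minimax}(i). By continuity, it suffices to obtain the exponent $a\ell+u$ for fixed $0<\ell<(1-r)/b$ and $u<\min\{s,\sigma(\ell)\}$, where $u$ may be negative. Take $n=\lceil\ell\log T\rceil$ and $\epsilon=T^{u-1}$. Lemma~\ref{lem:random} applies for large $T$, and Lemma~\ref{lem:dilemma}(iii) gives
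\begin{equation}
\label{eq:patient}
\frac1B\sum_{i=1}^B\Pb_0(G_i^c)\leq T^{b\ell+r-1+o(1)}\to0.
\end{equation}

We next show that the policy cannot distinguish $\Pb_\epsilon$ from $\Pb_0$. Only the variables $X_{m^*,k}$ have different laws. They are independent across blocks, and the number of successes in a block is a sufficient statistic. Let $p_i$ and $p_i'$ be the probabilities of $i$ successes in $n$ trials under $\theta^*$ and $\thd$ respectively. The squared Hellinger distance for one block is
$$H^2=\sum_{i=0}^n\Big(\sqrt{p_i+\epsilon(p_i'-p_i)}-\sqrt{p_i}\Big)^2.$$
Since $(\sqrt x-\sqrt y)^2\leq\min\{|x-y|,(x-y)^2/y\}$, we have
\begin{equation}
\label{eq:hellinger}
TH^2\leq T\epsilon^2+\sum_{i:\,p_i'>p_i}\min\Big\{T\epsilon p_i',\ \frac{T(\epsilon p_i')^2}{p_i}\Big\}.
\end{equation}
The first term tends to zero because $u<1/2$.

For the other terms, recall the standard bounds
\begin{equation}
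\label{eq:types}
\frac{e^{-nD(i/n\|\theta)}}{n+1}\leq\binom ni\theta^i(1-\theta)^{n-i}\leq e^{-nD(i/n\|\theta)}.
\end{equation}
Put $z=i/n$, $x=u-\ell\Dd(z)$ and $y=1-\ell D_*(z)$. (If $\thd=0$, only $i=0$ occurs.) The $i$th term is at most $T^{\min\{x,2x-y\}+o(1)}$, uniformly in $i$. With $\eta=\sigma(\ell)-u>0$, Lemma~\ref{lem:sigma} gives $x\leq\frac12[y]^+-\eta$. Thus $x\leq-\eta$ if $y\leq0$, and $2x-y\leq-2\eta$ otherwise. As \eqref{eq:hellinger} has $O(\log T)$ terms, $TH^2\to0$.

The total variation distance between the two laws of the $B$ blocks is at most $\sqrt{BH^2}\to0$. Hence \eqref{eq:patient} implies that the average of $\Pb_\epsilon(G_i\cap E_i)$ over $i$ is at least $7/8-o(1)$. Lemma~\ref{lem:random} now yields
$$\Reg(T,T^s)\geq cB\epsilon e^{an}\geq T^{a\ell+u-o(1)}.\qedhere$$
\end{proof}

A matching policy must cope with all patterns, including those that spread their hits irregularly. The following inequality shows that no pattern can make complete outages more likely without a proportional effect on the statistics $Z_j$.

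\begin{lemma}
\label{lem:compare}
Let $p_{t,j}\triangleq\Pb(X_{m^*,t+1}+\dots+X_{m^*,t+j}\leq i_j)$. For every pattern, $F_j^*\leq p_{t,j}\leq\Fd_j$ and
$$\lambda^je_{t,j}\leq\frac{j+1}{\qd}\,e^{aj}\,\frac{p_{t,j}-F_j^*}{\Fd_j}.$$
\end{lemma}
\begin{proof}
The first claim is stochastic monotonicity. Write $i=i_j$. Let $\Sigma$ be a sum of $j$ independent Bernoulli variables with means in $[\thd,\theta^*]$, and let $\Sigma'$ omit one of them. Lowering the omitted mean by $x$ raises $\Pb(\Sigma\leq i)$ by $x\Pb(\Sigma'=i)$, and raises $\Pb(\Sigma=0)$ by $x\Pb(\Sigma'=0)$. Every variable has odds of success at least $\thd/\qd$, so
$$\frac{\Pb(\Sigma'=i)}{\Pb(\Sigma'=0)}\geq\binom{j-1}{i}\Big(\frac{\thd}{\qd}\Big)^i\triangleq\phi.$$
Lowering the means one at a time, from $\theta^*$ to their actual values, gives $p_{t,j}-F_j^*\geq\phi\,e_{t,j}$.

Since $i\leq\thd j$, the binomial probabilities with parameters $j$ and $\thd$ are nondecreasing up to $i$. Therefore
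$$\phi\,\qd^j=\frac{j-i}{j}\binom ji\thd^i\qd^{j-i}\geq\frac{\qd\Fd_j}{j+1}.$$
The claim follows from $(\lambda\qd)^j=e^{aj}$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Suppose conditions \eqref{eq:standing} and \eqref{eq:uniform} hold, and let $0\leq r<1$. Algorithm~\ref{alg:adaptive}, given $T$, $\theta^*$, $\thd$ and $L=\lfloor(1-r)b^{-1}\log T\rfloor$, has $\Reg(T,0)=\tO(T^r)$ and, uniformly in $s\in[0,1]$,
$$\Reg(T,T^s)=\tO\big(T^r+T^{\Phi_r(s)}\big).$$
\end{theorem}

Since $\Reg(T,S)\geq\Reg(T,0)$, Theorems~\ref{thm:lower} and~\ref{thm:upper} match. Among policies whose undisturbed regret has exponent $r$, the best exponent under $T^s$ hits is $\max\{r,\Phi_r(s)\}$, and one policy attains it for all $s\in(0,1]$.

The proof treats separately the two costs in Lemma~\ref{lem:cycle}. If the $j$th test fires, then $S$ is large enough to pay for the lower patience. Until it fires, Lemma~\ref{lem:compare} limits the expected cost of runs of $j$ losses.

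\begin{proof}
Fix a pattern with at most $S$ hits, where $S=0$ or $S=T^s$, and let $T$ be large.

\emph{Concentration}: Let $I_t=\ind(t\geq t_0,\gamma_t=1)$, and let $Y_{t,j}$ indicate the event that defines $p_{t,j}$. Set
\begin{align*}
\tilde Z_j(k)&=\sum_{t\leq k-j}I_t(Y_{t,j}-F_j^*),\\
U_j(k)&=\sum_{t\leq k-j}I_t(p_{t,j}-F_j^*).
\end{align*}
The variable $I_t$ is $\mathcal F_t$-measurable, while $Y_{t,j}$ is independent of $\mathcal F_t$ and $\mathcal F_{t+j}$-measurable. A Bernoulli variable $Y$ with mean $p$ satisfies $\E[e^{\pm\eta(Y-p)}]\leq e^{\eta^2p}$ for $0<\eta\leq1$. Along each residue class of $t$ modulo $j$, the partial products of
$$\exp\big(\pm\eta I_t(Y_{t,j}-p_{t,j})-\eta^2I_tp_{t,j}\big)$$
therefore form a supermartingale. By the maximal inequality, it ever exceeds $e^{\log^2T}$ with probability at most $e^{-\log^2T}$.

Take $\eta=1/(2\beta_j)\leq1/2$ and sum over the $j$ classes. Except with probability $2L^2e^{-\log^2T}$, for all $j\leq L$ and $k\leq T$,
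\begin{align}
|\tilde Z_j(k)-U_j(k)|&\leq\eta\big(TF_j^*+U_j(k)\big)+j\eta^{-1}\log^2T\nonumber\\
&\leq\tfrac12U_j(k)+\beta_j\log^4T.\label{eq:conc}
\end{align}
We also exclude the event in \eqref{eq:hoeffding} for each exploration batch that starts by time $T$. The total excluded probability is smaller than any power of $1/T$. Since $\Gamma_t\leq\kappa\,\omega(L)$ is polynomial in $T$, the excluded events contribute $o(1)$ to \eqref{eq:cycles}. We work outside them from now on.

\emph{Exploration}: Interference only lowers reception probabilities, so only $m^*$ can pass the test in Line~2. It does pass in any batch without hits. At most $(S+1)K+1$ of the cycles in \eqref{eq:cycles} thus start before $t_0$, and they cost $\tO(S+1)$. All later cycles have leader $m^*$.

While the patience is at least $j$, the $j$ slots following any reception at a time $t\geq t_0$ all use the leader. Hence $Z_j(k)=\tilde Z_j(k)$ whenever Line~6 examines it. By Lemma~\ref{lem:cycle}, it remains to bound
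$$\sum_{t<T}I_te^{-bL_t}\quad\text{and}\quad\Lambda_j\triangleq\sum_{t<T}I_t\ind(L_t\geq j)\lambda^je_{t,j}$$
for $1\leq j\leq L$.

\emph{Cost of leaving the leader}: We have $Te^{-bL}\leq e^bT^r$. Suppose the patience is lowered to $j-1$ at time $k$. Then $Z_j(k)>\zeta_j$, so \eqref{eq:conc} gives
$$Te^{-(a+b)j}\Fd_j<\tfrac32U_j(k)\leq\tfrac32jS\Fd_j.$$
The last step holds because at most $jS$ windows of length $j$ contain a hit. As $b=(1-\alpha)(a+b)$, we obtain $e^{-bj}\leq(2jS/T)^{1-\alpha}$. Consequently
\begin{equation}
\label{eq:leave}
\sum_{t<T}I_te^{-bL_t}=\tO\big(T^r+S^{1-\alpha}T^\alpha\big).
\end{equation}

\emph{Cost of staying with the leader}: Let $k<T$ be the last time with $I_k=1$ and $L_k\geq j$. If there is none, then $\Lambda_j=0$. Otherwise $Z_j(k)\leq\zeta_j$, so $U_j(k)\leq4\zeta_j$ by \eqref{eq:conc}. The times $k-j<t\leq k$ add at most $j\leq\zeta_j$, and therefore
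$$\sum_{t<T}I_t\ind(L_t\geq j)(p_{t,j}-F_j^*)\leq5\zeta_j.$$
Lemma~\ref{lem:compare} and \eqref{eq:crude} give $\Lambda_j=\tO(e^{aj}\min\{S,\zeta_j/\Fd_j\})$. Since
$$e^{aj}\min\{S,Te^{-(a+b)j}\}\leq S^{1-\alpha}T^\alpha,$$
the definition of $\zeta_j$ yields
\begin{equation}
\label{eq:stay}
\Lambda_j=\tO\big(S^{1-\alpha}T^\alpha+e^{aj}\min\{S,\beta_j/\Fd_j\}\big).
\end{equation}

Put $\ell=j/\log T\leq(1-r)/b$. Let $z$ attain the minimum in \eqref{eq:sigma}, and let $z'=\lfloor zj\rfloor/j$. The choice of $i_j$, the lower bound in \eqref{eq:types} and the Chernoff bound give
$$\beta_j/\Fd_j\leq(j+1)e^{j\Dd(z')}\Big(1+\sqrt{Te^{-jD_*(z')}}\Big).$$
Replacing $z'$ by $z$ changes $j\Dd$ and $jD_*$ by $O(\log(j+1))$. Indeed, $z'=z$ if $\thd=0$, and otherwise each divergence is an affine function minus the binary entropy. Hence $\beta_j/\Fd_j=\tO(T^{\sigma(\ell)})$.

By \eqref{eq:stay}, $\Lambda_j=\tO(T^{\Phi_r(s)})$ if $S=T^s$, and $\Lambda_j=0$ if $S=0$. Summing over $j\leq L$, and adding \eqref{eq:leave} and the exploration cost, proves the theorem.
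\end{proof}

We can now measure how far a single policy must fall short of the rate in Theorem~\ref{thm:minimax}. By Lemma~\ref{lem:sigma}, the function $(a+b)\ell+\alpha\sigma(\ell)$ is continuous and strictly increasing. It equals one at a unique $\ell_0\in(0,1/(a+b)]$. Define
$$\sigma_0\triangleq\sigma(\ell_0),\qquad\psi\triangleq\alpha(1-\alpha)\sigma_0\leq\tfrac18.$$

\begin{theorem}
\label{thm:price}
Suppose conditions \eqref{eq:standing} and \eqref{eq:uniform} hold. Then
$$\inf\ \max_{1\leq S\leq T}\frac{\Reg(T,S)}{S^{1-\alpha}T^\alpha}=T^{\psi+o(1)},$$
where the infimum is over policies that may know $T$, the plant, $\thd$ and the nominal statistics. Moreover, $\psi>0$ if and only if $\thd>0$.
\end{theorem}
\begin{proof}
Let $r=1-b\ell_0$. From $(a+b)\ell_0=1-\alpha\sigma_0$ we get $r=\alpha+\psi$. For $\ell\leq\ell_0$, Lemma~\ref{lem:sigma} gives
\begin{align*}
a\ell+\min\{s,\sigma(\ell)\}&\leq(1-\alpha)s+\alpha\big((a+b)\ell+\sigma(\ell)\big)\\
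&\leq(1-\alpha)s+\alpha+\psi,
\end{align*}
with equality throughout at $\ell=\ell_0$, $s=\sigma_0$. The upper bound now follows from Theorem~\ref{thm:upper}.

If $\psi=0$, the lower bound follows from Theorem~\ref{thm:minimax}(i). Let $\psi>0$, and suppose some policies have ratio at most $T^{\psi'}$, with $\psi'<\psi$, along a sequence of horizons. Then $\Reg(T,0)\leq\Reg(T,1)\leq T^r$. By Theorem~\ref{thm:lower} with $s=\sigma_0$, the ratio is at least $T^{\psi-o(1)}$, a contradiction.

Finally, $\sigma_0>0$ if $\thd>0$, by Lemma~\ref{lem:sigma}. If $\thd=0$, then $\ell_0=1/(a+b)$ and $\sigma_0=0$.
\end{proof}

\begin{remark}
\label{rem:known}
Knowledge of $\theta^*$ cannot in general be removed from Theorem~\ref{thm:upper}. Take two nominal vectors that satisfy \eqref{eq:standing} and \eqref{eq:uniform} and differ only in their best entries $\tilde\theta^*<\theta^*$. With $\tilde\theta^*$ close to $\theta_c$ and $M$ large, we can arrange that $a/\tilde b>\max\{1,a/b+1/2\}\geq\Phi_0(1)$, where $\tilde b$ corresponds to $\tilde\theta^*$. Suppose a policy has undisturbed regret at most $T^{o(1)}$ under $\tilde\theta^*$. Independent random hits turn $\theta^*$ into $\tilde\theta^*$, and the benchmark has total cost $O(T)$. Adding the burst of Theorem~\ref{thm:stability}(i) then gives $\Reg(T,T)\geq T^{a/\tilde b-o(1)}$ under $\theta^*$.
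\end{remark}

\section{Numerical Studies}
\label{sec:num}
Table~\ref{tab:exponents} lists the exponents in four cases, all satisfying \eqref{eq:standing} and \eqref{eq:uniform}. The entries are evaluations of the formulas above, not simulation results. The first three rows take their plants and nominal channels from \cite[Table~I]{LQL}.

\begin{table}[t]
\caption{Regret exponents under interference}
\label{tab:exponents}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c|c|c||c|c|c|c|}\hline
$(\theta_1,\theta_2,\theta_3,\theta_4)$&$\rho(A)$&$\thd$&$a/b$&$\alpha$&$\sigma_0$&$\psi$\\\hline\hline
$(0.8,0.75,0.55,0.5)$&1.45&0.30&0.45&0.31&0.14&0.030\\\hline
$(0.8,0.75,0.55,0.5)$&1.45&0.40&0.27&0.21&0.20&0.033\\\hline
$(0.65,0.55,0.45,0.35)$&1.30&0.30&0.32&0.24&0.20&0.038\\\hline
$(0.5,0.49,0.48,0.47)$&1.30&0.25&1.41&0.58&0.27&0.065\\\hline
\end{tabular}
\end{table}

In the last row $\theta_c\approx0.408$, so every nominal channel is stabilizing. Even so, any policy with logarithmic undisturbed regret has regret $\Omega(T^{1.4})$ under one suitably placed burst. Uniformly random selection has regret $O(T)$ under the same burst.

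\section{Conclusion}
\label{sec:conc}
We have studied how far guarantees for bandit channel selection extend to channels that are occasionally degraded below the critical reception probability. Sublinear regret is incompatible with stability under arbitrarily sparse interference. When uniformly random selection is stabilizing, we have found the optimal regret exponents if either the interference budget or the best reception probability is known. If neither is known, our lower bounds still apply, but Remark~\ref{rem:known} shows that they are not always attainable. Finding the exact tradeoff in that case remains open.

\end{document}
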